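\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\prf}{\noindent{\bf Proof. }}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\rmks}{\noindent{\bf Remarks. }}
\newcommand{\exmp}[1]{\bigskip\noindent\underline{\bf Example #1}\par\medskip\noindent}

\begin{document}

\begin{center}
\large\bf HOW MUCH THE CHOICE OF NORM CAN IMPROVE\\
PELLET'S THEOREM FOR MATRIX POLYNOMIALS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The matrix versions of the theorems of Cauchy and Pellet hold for every subordinate norm.
We determine how much this freedom can gain over the spectral norm when the polynomial may
first be scaled, i.e., multiplied on both sides by constant nonsingular matrices.
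For the Cauchy bound the gain is a factor below $\sqrt2$, whatever the degree and the size.
If Pellet's theorem with a single norm yields an annulus whose radii have ratio at least
$7.42$, then a scaled spectral norm also detects the gap. For each degree we find the best
size-independent constants, using examples whose $1$-norm bounds are exact.
In contrast, for some $m\times m$ quadratics the $1$-norm and the $\infty$-norm lose a factor
of order at least $m^{1/6}$ in the Cauchy bound, under every scaling.
\vskip 0.15cm
{\bf AMS(MOS) subject classification :} 15A18, 15A22, 15A42, 15A60
\end{abstract}

\section{Introduction}

The eigenvalues of a matrix polynomial
\[
P(z)=A_nz^n+A_{n-1}z^{n-1}+\dots+A_0,\qquad A_j\in\C^{m\times m},
\]
are the zeros of $\det P$. They govern many models of vibrating systems (\cite{TM}), and
inexpensive information about their moduli is used, among other things, to start iterative
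methods (\cite{BNS}). Two classical sources of such information are the theorems of Cauchy
and Pellet. In their matrix form, both rest on the inequality
\begin{equation}\label{test}
\sum_{j\ne k}\|A_k^{-1}A_j\|\,x^{j}<x^k ,
\end{equation}
which guarantees that exactly $km$ eigenvalues lie in $|z|<x$. For $k=n$ it gives an upper
bound on all the eigenvalues, the \emph{Cauchy radius} (see also \cite{HT}). For
$1\le k\le n-1$ it may give an annulus $x_1<|z|<x_2$ that separates them into two groups.

Bini, Noferini, and Sharify (\cite{BNS}) proved this for the spectral norm. Melman
(\cite{Melman}) extended it to every subordinate norm, and so to the cheaper $1$-norm and
$\infty$-norm. An extension to analytic functions, with any submultiplicative norm, appeared
recently in \cite{IMY}. In the experiments of \cite{Melman} the spectral norm performed best,
but it is also observed there that constant multipliers and scalings produce too many
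variants to compare. This raises the question of what the best variant can achieve.

We have two aims. The first is to find exactly how much an arbitrary norm can gain over the
best \emph{scaled} spectral norm $\|S^{-1}AS\|_2$. For the Cauchy radius, the supremum of the
gain over all sizes and all polynomials of degree $n$ is the positive root $c_n$ of
\[
c^{-2}+c^{-4}+\dots+c^{-2n}=1 ,
\]
which increases to $\sqrt2$. For Pellet's theorem there is a sharp threshold $\gamma_{k,n}$,
lying between $3+2\sqrt2$ and $7.42$. If one norm yields an annulus with
$x_2/x_1>\gamma_{k,n}$, then a scaled spectral norm detects the gap. For every smaller ratio
there is a polynomial for which the $1$-norm finds the gap exactly, while no scaled spectral
norm finds anything. It matters here that $x_1$ and $x_2$ come from the same norm, as a
$4\times4$ example will show.

Our second aim is to show that the cheaper norms have no such guarantee. For $p\ne2$, and
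already for quadratics, the best scaled $p$-norm can give a Cauchy radius that exceeds the
one from the unscaled spectral norm by a factor of order $m^{|1/p-1/2|/3}$. It can also miss
a gap for which the spectral norm yields a ratio of order $m^{|1/p-1/2|}$. We do not claim
that these two exponents are optimal.

The closest earlier work concerns the joint spectral radius. If $n$ matrices of size $m$ are
contractions in some norm, then after a common similarity their spectral norms are at most
$\sqrt m$ (Ando and Shih \cite{AS}, who showed this to be sharp; see also \cite{BNT}), or at
most $\sqrt n+\varepsilon$ (\cite{BN}, \cite{BNT}; see \cite{LPJ} for a refinement in terms of
entropy). For the Cauchy radius these results give the factor $\min(\sqrt m,\sqrt n)$.
Our Lemma~\ref{upper} is the argument behind the $\sqrt n$ bound with unequal weights, and we
claim no novelty for it. What we add is a construction showing that it is sharp for all
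weights at once, the exact constants that follow, and the lower bounds for $p\neq2$.
Epperlein and Wirth (\cite{EW}) showed that a common similarity can bound all
\emph{entries} of the matrices by their joint spectral radius. Lemma~\ref{volume} shows that
nothing comparable holds for column sums or row sums.

We compare the bounds only with one another, and we do not study the cost of finding a good
scaling. Improvements that change the degree or the size of $P$, such as polynomial
multipliers (\cite{Melman2}), are a separate matter, although our results apply to the
polynomials they produce.

Section~2 fixes the notation. Section~3 compares scaled spectral norms with arbitrary ones,
and this comparison is applied to Cauchy bounds in Section~4 and to Pellet bounds in
Section~5. The other $p$-norms are treated in Section~6.

\section{Preliminaries}

Fix $k$ with $0\le k\le n$, assume that $A_k$ is nonsingular, and set
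\[
J=\{-k,\dots,n-k\}\setminus\{0\},\qquad C_j=A_k^{-1}A_{k+j}\quad(j\in J).
\]
The set $J$ has $n$ elements. With a subordinate norm we associate the function
\[
f(x)=\sum_{j\in J}\|C_j\|\,x^j\qquad(x>0),
\]
and we say that the norm \emph{certifies} $x$ if $f(x)<1$, which is inequality (\ref{test}).

\begin{theorem}
{\bf (Generalized Pellet and Cauchy theorems.)} {\rm(\cite{BNS}, \cite{Melman})}
If a subordinate norm certifies $x$, then $P$ has no eigenvalue on $|z|=x$ and exactly $km$
eigenvalues in $|z|<x$, counting multiplicities.
\end{theorem}

Since $f$ is convex in $\log x$, the numbers certified by a given norm form an interval,
possibly empty. For $k=n$ this interval is $(R,\infty)$, where $R$ is the Cauchy radius.

Replacing $P$ by $MPS$, with $M$ and $S$ nonsingular, replaces $C_j$ by $S^{-1}C_jS$.
We therefore call $\|S^{-1}AS\|_p$ a \emph{scaled $p$-norm} of $A$. The scaled spectral norms
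are the norms induced by inner products on $\C^m$, and for brevity we call them
\emph{Euclidean}. Nothing is gained by using $\|A_k^{-1}\|\,\|A_{k+j}\|$ in place of
$\|C_j\|$. Nor is anything gained by allowing all submultiplicative norms, since each of
these dominates a subordinate norm (\cite[Section 5.6]{HJ}).

Our lower bounds for Euclidean norms come from the following standard fact.

\begin{lemma}\label{trace}
Let $Z_1,\dots,Z_r$ have a common invariant subspace $V$. In every Euclidean norm, the sum of
the moduli of the eigenvalues of $(Z_1+\dots+Z_r)|_V$ is at most
$\sum_i\operatorname{rank}(Z_i|_V)\,\|Z_i\|$.
\end{lemma}
\prf
Give $V$ the restricted inner product. By Weyl's inequality (\cite[Section 3.3]{HJ2}), the
sum in question is at most the trace norm of $\sum_iZ_i|_V$. The trace norm is subadditive,
and that of $Z_i|_V$ is at most $\operatorname{rank}(Z_i|_V)\,\|Z_i\|$. \qed

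For a word $w=j_1j_2\cdots j_L$ with letters in $J$ we write $C_w=C_{j_L}\cdots C_{j_1}$, and
we use the same notation for products of other matrices or numbers indexed by $J$. The empty
word $\emptyset$ gives the identity.

\section{Euclidean norms and arbitrary norms}

We first replace a given norm by a Euclidean one, following the idea in \cite{BN} and
\cite{BNT}.

\begin{lemma}\label{upper}
Let $\|C_j\|\le t_j$ in some subordinate norm, and let the numbers $s_j>0$ satisfy
$\sum_j(t_j/s_j)^2<1$. Then there is a Euclidean norm in which $\|C_j\|\le s_j$ for all $j$.
\end{lemma}
\prf
For $\xi\in\C^m$, put
\[
|\xi|^2=\sum_w s_w^{-2}\,\|C_w\xi\|_2^2 ,
\]
where the sum is over all words. By the equivalence of norms, $\|C_w\|_2\le Kt_w$ with $K$
independent of $w$. The words of length $L$ therefore contribute at most
$K^2\big(\sum_j(t_j/s_j)^2\big)^L\|\xi\|_2^2$, and the series converges. It defines a Hermitian
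form, which is positive definite because of the empty word. Finally, $s_j^{-2}|C_j\xi|^2$ is
the part of the series that comes from the words beginning with $j$, so that
$|C_j\xi|\le s_j|\xi|$. \qed

The next lemma shows that the condition on the $s_j$ cannot be relaxed. It combines the
rank-one matrices formed from the rows of a Fourier matrix, which generalize a $2\times2$
example of \cite{AS}, with the method of types from information theory.

\begin{lemma}\label{lower}
For every $\varepsilon>0$ there are square matrices $D_j$, $j\in J$, with $\|D_j\|_1=1$ and a
common nonzero fixed vector, such that in every Euclidean norm
\[
\sum_{j\in J}\|D_j\|^{-2}\le1+\varepsilon .
\]
\end{lemma}
\prf
Choose $L\ge1$ with $(L+1)^{n/L}\le1+\varepsilon$. Put two words of length $L$ in the same
class if every letter occurs equally often in both. There are at most $(L+1)^n$ classes.
Let $F=(F_{wu})$ be the matrix, indexed by the words of length $L$, that is block diagonal
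with respect to the classes and whose block on a class of $N$ words is the Fourier matrix
$(e^{2\pi iab/N})_{a,b=1}^N$. The nonzero entries of $F$ have modulus $1$, and the eigenvalues
of such a block have modulus $\sqrt N$.

The standard basis of our space consists of a vector $e_*$ and of vectors $e_{u,v}$, where
$u$ is a word of length $L$ and $v$ is a word of length less than $L$. Define $D_je_*=e_*$ and
\[
D_je_{u,v}=
\begin{cases}
e_{u,vj}&\text{if $v$ has length less than $L-1$},\\
F_{vj,u}\,e_{vj,\emptyset}&\text{if $v$ has length $L-1$}.
\end{cases}
\]
Each column of $D_j$ has at most one nonzero entry, of modulus $1$, so $\|D_j\|_1=1$.
For words $u$ and $w$ of length $L$ we have
\begin{equation}\label{word}
D_we_{u,\emptyset}=F_{wu}\,e_{w,\emptyset}.
\end{equation}

Now take any Euclidean norm, and put $s_j=\|D_j\|\ge1$. Let $\mathcal T$ be a class of $N$
words, and let $V$ be the span of the vectors $e_{u,\emptyset}$ with $u\in\mathcal T$.
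By (\ref{word}), the matrices $D_w$ with $w\in\mathcal T$ leave $V$ invariant. Their
restrictions to $V$ have rank one and add up to the Fourier block of $\mathcal T$. Moreover,
$\|D_w\|\le s_w$, and $s_w$ has the same value for all $w\in\mathcal T$. Lemma~\ref{trace}
gives $N\sqrt N\le Ns_w$, which means that
\[
\sum_{w\in\mathcal T}s_w^{-2}\le1 .
\]
Adding over the classes, we obtain $\big(\sum_js_j^{-2}\big)^L\le(L+1)^n$. \qed

For a vector $t=(t_j)_{j\in J}$ of nonnegative numbers, define
\[
\varphi_t(x)=\sum_{j\in J}t_jx^j,\qquad
\psi_t(x)=\Big(\sum_{j\in J}(t_jx^j)^{2/3}\Big)^{3/2}.
\]
The two lemmas imply that passing to Euclidean norms amounts, in the worst case, to replacing
$\varphi_t$ by $\psi_t$.

\begin{theorem}\label{envelope}
{\rm(a)} If $\|C_j\|\le t_j$ for all $j$ in some subordinate norm, then for each $x>0$ the
infimum of $f(x)$ over the Euclidean norms is at most $\psi_t(x)$.

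{\rm(b)} For every $t$ and every $\varepsilon\in(0,1)$ there is a matrix polynomial $P$ with
$A_k=I$ and $\|C_j\|_1=t_j$ for all $j$, such that every positive root of $\varphi_t(x)=1$ is
an eigenvalue of $P$, and
\[
f(x)\ge(1-\varepsilon)\,\psi_t(x)\qquad\text{for every Euclidean norm and every }x>0 .
\]
\end{theorem}
\prf
Write $y_j=t_jx^j$ and $Y=\sum_jy_j^{2/3}$.

(a) Indices with $t_j=0$ can be discarded. For $\delta>0$, put
$s_j=(1+\delta)\,t_j\,Y^{1/2}y_j^{-1/3}$. Then $\sum_j(t_j/s_j)^2=(1+\delta)^{-2}$, and
Lemma~\ref{upper} provides a Euclidean norm with
$f(x)\le\sum_js_jx^j=(1+\delta)Y^{3/2}$.

(b) With the matrices of Lemma~\ref{lower}, let
\[
P(z)=Iz^k-\sum_{j\in J}t_jD_jz^{k+j}.
\]
Then $P(z)e_*=z^k(1-\varphi_t(z))e_*$, which proves the statement about eigenvalues. For a
Euclidean norm with $\|D_j\|=s_j$, H\"older's inequality yields
\[
Y=\sum_j(y_js_j)^{2/3}s_j^{-2/3}
\le\Big(\sum_jy_js_j\Big)^{2/3}\Big(\sum_js_j^{-2}\Big)^{1/3}
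\le f(x)^{2/3}(1+\varepsilon)^{1/3}.
\]
Since $(1+\varepsilon)^{-1/2}\ge1-\varepsilon$, the proof is complete. \qed

\rmks
{\bf (1)} Transposing the coefficients gives the same examples for the $\infty$-norm.

\noindent{\bf (2)} The Gram matrix of the inner product in Lemma~\ref{upper} solves the
linear equation $X=I+\sum_js_j^{-2}C_j^*XC_j$. The original norm enters only through the
numbers $t_j$.

\section{Cauchy bounds}

In this section $k=n$. Recall that $c_n$ is the positive root of $\sum_{j=1}^nc^{-2j}=1$.
Thus $c_1=1$, $c_2\approx1.272$, $c_3\approx1.356$, and $c_n$ increases to $\sqrt2$.

\begin{theorem}\label{cauchy}
{\bf (Largest gain in the Cauchy radius.)}
{\rm(a)} Let $P$ have degree $n$ and a nonsingular leading coefficient, and let $R$ be its
Cauchy radius in any subordinate norm. Then the infimum of its Cauchy radii in the Euclidean
norms is at most $c_nR$.

{\rm(b)} For every $c$ with $0<c<c_n$ there is a monic matrix polynomial of degree $n$ that
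has the eigenvalue $1$ and Cauchy radius $1$ in the $1$-norm, but whose Cauchy radius exceeds
$c$ in every Euclidean norm.
\end{theorem}
\prf
(a) We may assume that $R>0$. With $t_j=\|C_j\|$ we have $\sum_{j=1}^nt_{-j}R^{-j}=1$.
For $x>c_nR$, H\"older's inequality gives
\[
\psi_t(x)^{2/3}=\sum_{j=1}^n(t_{-j}R^{-j})^{2/3}(R/x)^{2j/3}
\le\Big(\sum_{j=1}^n(R/x)^{2j}\Big)^{1/3}<1 .
\]
By Theorem~\ref{envelope}(a), some Euclidean norm certifies $x$.

(b) Take $t_{-j}=c_n^{-2j}$. Then $\varphi_t(1)=1$ and
$\psi_t(c_n)^{2/3}=\sum_{j=1}^nc_n^{-2j}=1$. Because $\psi_t$ is strictly decreasing, we can
choose $\varepsilon$ with $(1-\varepsilon)\psi_t(c)>1$. The polynomial of
Theorem~\ref{envelope}(b) then has the stated properties. \qed

\rmks
{\bf (1)} Reversing the order of the coefficients gives the corresponding result for the
lower bound on the moduli of the eigenvalues ($k=0$).

\noindent{\bf (2)} Squaring the companion matrix, as in \cite[Theorem 4.1]{Melman}, produces
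a polynomial whose eigenvalues are the squares of those of $P$. In the resulting upper bound
for $P$, other norms can therefore gain at most a factor $2^{1/4}$ over the Euclidean ones.

\medskip
The matrices in Lemma~\ref{lower} are very large. The following example approaches $\sqrt2$
with matrices of moderate size.

\exmp{1}
Let $n\ge2$ and $m=2^{n-1}$. We start from the transposes of the pair of matrices in \cite{AS},
\[
K_0=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad K_1=\begin{pmatrix}0&0\\1&-1\end{pmatrix},
\]
and form the $m\times m$ Kronecker products
\[
E_j=K_1^{\otimes(j-1)}\otimes K_0\otimes I_2^{\otimes(n-1-j)}\quad(1\le j<n),\qquad
E_n=K_1^{\otimes(n-1)} .
\]
With $\ell_j=\min(j,n-1)$, we have $\|E_j\|_1=1$ and $\operatorname{rank}E_j=2^{-\ell_j}m$.
Consider
\[
P(z)=Iz^n-\sum_{j=1}^{n-1}2^{-j}E_jz^{n-j}-2^{3/2-n}E_n .
\]
In the $1$-norm, $f(1)=1+(\sqrt2-1)/m$. Since $f(x)\le f(1)/x$ for $x\ge1$, the Cauchy radius
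is at most this number.

On the other hand, $\sum_j2^{-\ell_j/2}E_j$ is the matrix $Z_{n-1}$ given by
\[
Z_0=1,\qquad Z_d=\frac1{\sqrt2}\begin{pmatrix}I&I\\Z_{d-1}&-Z_{d-1}\end{pmatrix},
\]
so it is orthogonal. In any Euclidean norm, Lemma~\ref{trace} then yields
\[
m\le m\sum_{j=1}^n2^{-3\ell_j/2}\|E_j\|=m\,f(\sqrt2),
\]
and the Cauchy radius is at least $\sqrt2$. For $n=8$ and $m=128$, the ratio of the two radii
already exceeds $1.409$.

\section{Pellet bounds}

Now let $1\le k\le n-1$, so that $J$ contains both $1$ and $-1$. For $0<x_1\le x_2$, $x>0$,
and $0\le\mu\le1$, define
\[
d_j=\mu x_1^j+(1-\mu)x_2^j,\qquad h(x,\mu)=\sum_{j\in J}\frac{x^{2j}}{d_j^2}\,.
\]
The function $h$ tends to infinity as $x\to0$ or $x\to\infty$, uniformly in $\mu$, so it has
a minimum. This minimum depends on $x_1$ and $x_2$ only through $\gamma=x_2/x_1$, and we
denote it by $H(\gamma)$.

\begin{lemma}\label{saddle}
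Let $x_1<x_2$ and $\gamma=x_2/x_1$.

{\rm(a)} If $\varphi_t(x_1)\le1$ and $\varphi_t(x_2)\le1$, then $\psi_t(x)^2\le h(x,\mu)$ for
all $x$ and $\mu$.

{\rm(b)} There is a positive vector $t$ with $\varphi_t(x_1)=\varphi_t(x_2)=1$ and
$\min_x\psi_t(x)^2=H(\gamma)$.

{\rm(c)} On $[1,\infty)$, $H$ is continuous and decreases strictly from $H(1)\ge2$ to $0$.
If $n=2k$, then
\begin{equation}\label{sym}
H(\gamma)=\sum_{j=1}^k\frac{8\gamma^j}{(\gamma^j+1)^2}\,.
\end{equation}
\end{lemma}
\prf
(a) We have $\sum_jt_jd_j\le1$, so H\"older's inequality gives
\[
\psi_t(x)^{2/3}=\sum_j(t_jd_j)^{2/3}(x^j/d_j)^{2/3}\le h(x,\mu)^{1/3}.
\]

(b) Let $(x,\mu)$ minimize $h$. Stationarity with respect to $x$ means that
\begin{equation}\label{st1}
\sum_jj\,x^{2j}d_j^{-2}=0 .
\end{equation}
If $\mu$ were $0$, then (\ref{st1}) and the inequality $\gamma^{-j}-1>-j\log\gamma$ would give
\[
\frac{\partial h}{\partial\mu}=-2\sum_j(x/x_2)^{2j}(\gamma^{-j}-1)<0 ,
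\]
contradicting minimality. The case $\mu=1$ is excluded in the same way. Hence we also have
\begin{equation}\label{st2}
\sum_jx^{2j}d_j^{-3}(x_1^j-x_2^j)=0 .
\end{equation}

Now let $(x,\mu)$ be any solution of (\ref{st1}) and (\ref{st2}), write $h_0=h(x,\mu)$, and put
$t_j=x^{2j}d_j^{-3}/h_0$. Then $\sum_jt_jd_j=1$, which together with (\ref{st2}) gives
$\varphi_t(x_1)=\varphi_t(x_2)=1$. Furthermore,
\[
(t_jx^j)^{2/3}=h_0^{-2/3}x^{2j}d_j^{-2}.
\]
Thus $\psi_t(x)^2=h_0$, and by (\ref{st1}) the point $x$ is stationary for $\psi_t^{2/3}$.
This function is convex in $\log x$, so $\min\psi_t^2=h_0$. By (a), $h_0\le H(\gamma)$, and
therefore $h_0=H(\gamma)$.

(c) Continuity holds because, for $x_1=1$ and bounded $\gamma$, the minimization can be
confined to a fixed compact set. The terms with $j=\pm1$ show that $H(1)\ge2$. Choosing
$x_1x_2=1$, $x=1$, and $\mu=1/2$ gives $d_j^{-2}=4\gamma^{|j|}/(\gamma^{|j|}+1)^2$, so
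$H(\gamma)\to0$ as $\gamma\to\infty$. When $n=2k$, this choice satisfies (\ref{st1}) and
(\ref{st2}) by symmetry, which proves (\ref{sym}).

For monotonicity, let $x_1'<x_1<x_2<x_2'$, put $\gamma'=x_2'/x_1'$, and take the vector $t$ of
part (b) for $x_1'$ and $x_2'$. By strict convexity,
$\theta=\max(\varphi_t(x_1),\varphi_t(x_2))<1$. Applying (a) to $t/\theta$ gives
$H(\gamma')\le\theta^2H(\gamma)$. \qed

Let $\gamma_{k,n}$ be the unique root of $H(\gamma)=1$, and let $\gamma_\infty=7.4198\ldots$ be
the root in $(1,\infty)$ of
\[
\sum_{j=1}^\infty\frac{8\gamma^j}{(\gamma^j+1)^2}=1 .
\]

\begin{theorem}\label{pellet}
{\bf (Threshold for detecting a gap.)}
Let $1\le k\le n-1$ and $0<x_1<x_2$.

{\rm(a)} If $x_2/x_1>\gamma_{k,n}$ and a single subordinate norm certifies every
$x\in(x_1,x_2)$ for $P$, then some Euclidean norm certifies some $x\in(x_1,x_2)$.

{\rm(b)} If $x_2/x_1<\gamma_{k,n}$, then there is a matrix polynomial of degree $n$, with
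$A_k=I$ and with $x_1$ and $x_2$ among its eigenvalues, for which the $1$-norm certifies every
$x\in(x_1,x_2)$ while no Euclidean norm certifies any $x>0$.

{\rm(c)} We have $3+2\sqrt2=\gamma_{1,2}\le\gamma_{k,n}<\gamma_\infty$, and
$\gamma_{k,n}\to\gamma_\infty$ as $\min(k,n-k)\to\infty$.
\end{theorem}
\prf
(a) Put $t_j=\|C_j\|$, and choose $x$ and $\mu$ with $h(x,\mu)<1$. The terms of $h$ with
$j=1$ and $j=-1$ show that $x_1<x<x_2$. Lemma~\ref{saddle}(a) gives $\psi_t(x)<1$, and
Theorem~\ref{envelope}(a) applies.

(b) For the vector $t$ of Lemma~\ref{saddle}(b), we have $\varphi_t<1$ on $(x_1,x_2)$ by
strict convexity, and $\min\psi_t>1$. Apply Theorem~\ref{envelope}(b) with $\varepsilon$ so
small that $(1-\varepsilon)\min\psi_t>1$.

(c) Enlarging $J$ increases $H$. With $a=\min(k,n-k)$ and $b=\max(k,n-k)$, it follows that
$\gamma_{a,2a}\le\gamma_{k,n}\le\gamma_{b,2b}$. By (\ref{sym}), $\gamma_{1,2}$ solves
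$\gamma^2-6\gamma+1=0$, and $\gamma_{a,2a}$ increases strictly to $\gamma_\infty$. \qed

\rmks
{\bf (1)} The proof of (a) shows more: each $x$ with $\min_\mu h(x,\mu)<1$ is certified by a
Euclidean norm, which may depend on $x$.

\noindent{\bf (2)} Most of a wide annulus can be recovered with one Euclidean norm.
Apply Lemma~\ref{upper} to the nonzero $C_j$ with $s_j=3^{|j|/2}t_j$, which is allowed since
$\sum_{j\in J}3^{-|j|}<1$. For $\sqrt3\,x_1\le x\le x_2/\sqrt3$, the terms of $f(x)$ with
$j>0$ then add up to at most $\sqrt3\,x/x_2$, and those with $j<0$ to at most
$\sqrt3\,x_1/x$. This norm therefore certifies every $x$ with $x/x_2+x_1/x<1/\sqrt3$.

\medskip
The inner and outer radii of a gap may also be obtained from two different norms. Our next
example shows that there is then no finite threshold.

\exmp{2}
Let $n=2$, $k=1$, and $P(z)=0.45\,B_+z^2+Iz+0.45\,B_-$, where
\[
B_+=\begin{pmatrix}0&0&0&0\\1&0&0&0\\0&0&0&0\\0&1&1&0\end{pmatrix},\qquad
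B_-=\begin{pmatrix}0&1&-1&0\\0&0&0&0\\0&0&0&1\\0&0&0&0\end{pmatrix}.
\]
For $S=\operatorname{diag}(1,x,x,x^2)$ we have $S^{-1}B_\pm S=x^{\mp1}B_\pm$, so the $1$-norm
scaled by $S$ gives $f(x)=0.9$. Every $x>0$ is thus certified by a diagonally scaled
$1$-norm, and two such norms establish a gap as wide as we please.

The products $B_+B_-$ and $B_-B_+$ leave the span of the second and third basis vectors
invariant. Their restrictions have rank one, and their sum is
$\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$, with eigenvalues $1\pm i$.
By Lemma~\ref{trace}, $\|B_+\|\,\|B_-\|\ge\sqrt2$ in every Euclidean norm. Consequently,
$f(x)\ge0.9\cdot2^{1/4}>1$ for every Euclidean norm and every $x>0$.

\section{The $1$-norm, the $\infty$-norm, and other $p$-norms}

We now reverse the comparison. For $1\le p\le\infty$, put $\alpha=|1/p-1/2|$. The following
lemma is proved by a volume argument in the spirit of Gluskin (\cite{Gluskin}), with a
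Jacobian of the kind found in Weyl's integration formula.

\begin{lemma}\label{volume}
There is an absolute constant $\eta>0$ with the following property. For every $m\ge2$ and
every $p$, there are $\Lambda,G\in\C^{m\times m}$ with $\|\Lambda\|_2\le1$ and $\|G\|_2\le1$
such that
\[
\|S^{-1}\Lambda S\|_p\,\|S^{-1}GS\|_p\ge\eta\,m^{\alpha}\qquad\text{for every nonsingular }S .
\]
One pair can be chosen to serve for both $p$ and its conjugate exponent.
\end{lemma}
\prf
Volumes refer to Lebesgue measure, and $a\lesssim b$ means that $a\le K^{m^2}b$ for an
absolute constant $K$.

\emph{Step 1: two volumes.} Let $\mathcal B=\{T\in\C^{m\times m}:\|T\|_p\le1\}$ and
$\beta=\vol\mathcal B$. If $p\le2$, then $2/p=1+2\alpha$, and each column of a matrix in
$\mathcal B$ lies in the $\ell_p$ unit ball of $\C^m$. That ball has volume
\[
\frac{\pi^m\,\Gamma(1+2/p)^m}{\Gamma(1+2m/p)}\le(2\pi e^2)^m\,m^{-2m/p},
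\]
because $\Gamma(1+y)\ge(y/e)^y$. Transposition reduces the case $p\ge2$ to this one. Hence
\begin{equation}\label{beta}
\beta\lesssim m^{-(1+2\alpha)m^2}.
\end{equation}
By \cite[Chapter 2]{Hua}, the unit ball of the spectral norm has volume
\begin{equation}\label{hua}
\pi^{m^2}\prod_{i=0}^{m-1}\frac{i!}{(m+i)!}\ge\Big(\frac{\pi}{2m}\Big)^{m^2}.
\end{equation}

\emph{Step 2: a family of pairs.} Let $\omega_1,\dots,\omega_m$ be the $m$th roots of unity.
Let $\Sigma$ be the set of pairs $\sigma=(\Lambda,G)$ with
\[
\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\quad
|\lambda_i-\omega_i|\le\frac1m,\quad
\|G-4I\|_2\le3,\quad G_{12}=\dots=G_{1m}=\frac1{\sqrt m}\,.
\]
Its $m^2+1$ complex coordinates are the $\lambda_i$ and the remaining entries of $G$.

If the entries $(1,2),\dots,(1,m)$ of a matrix in the spectral unit ball are replaced by
$1/\sqrt m$, the result has spectral norm at most $3$. Each replaced entry lay in the unit
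disk, so Fubini's theorem and (\ref{hua}) give
\begin{equation}\label{sigma}
\vol\Sigma\ge\Big(\frac\pi{m^2}\Big)^m\pi^{1-m}\Big(\frac{\pi}{2m}\Big)^{m^2}\gtrsim m^{-m^2}.
\end{equation}
For $i\ne j$ we have $|\omega_i-\omega_j|\ge4/m$. The disks containing the $\lambda_i$ are
therefore disjoint, and $|\lambda_i-\lambda_j|\ge|\omega_i-\omega_j|/2$. Since
$\prod_{i\ne j}|\omega_i-\omega_j|=m^m$, it follows that
$\prod_{i\ne j}|\lambda_i-\lambda_j|\gtrsim1$.

\emph{Step 3: a Jacobian.} For $S$ nonsingular and $\sigma\in\Sigma$, define
\[
\Phi(S,\sigma)=(S\Lambda S^{-1},\,SGS^{-1},\,\det S).
\]
This map is holomorphic between spaces of complex dimension $2m^2+1$, and it is at most
$m$-to-one. Indeed, suppose that $\Phi(S',\sigma')=\Phi(S,\sigma)$. The disks are disjoint, so
$\Lambda'=\Lambda$, and $S^{-1}S'$ is then diagonal. The prescribed entries of $G$ and $G'$
force it to be scalar, and its determinant is $1$.

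Writing $dS=SX$, the differential of $\Phi$ is
\[
\big(S([X,\Lambda]+d\Lambda)S^{-1},\;S([X,G]+dG)S^{-1},\;\det S\cdot\operatorname{tr}X\big).
\]
Conjugation by $S$ has determinant $1$, and $X\mapsto SX$ has determinant $(\det S)^m$.
It remains to consider the map
\[
(X,d\Lambda,dG)\mapsto([X,\Lambda]+d\Lambda,\;[X,G]+dG,\;\operatorname{tr}X),
\]
which is block triangular when its outputs are ordered as follows.
\begin{itemize}
\item The off-diagonal entries of the first component are $(\lambda_j-\lambda_i)X_{ij}$, and
its diagonal entries are the $d\lambda_i$.
\item For $i\ge2$, the $(1,i)$ entry of the second component is $(X_{11}-X_{ii})/\sqrt m$ plus
terms in the off-diagonal entries of $X$. Together with $\operatorname{tr}X$, these give a
block in the variables $X_{11},\dots,X_{mm}$ with determinant $\pm m\cdot m^{-(m-1)/2}$.
\item Each other entry of the second component is the corresponding entry of $dG$ plus terms
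in $X$.
\end{itemize}
The real Jacobian of $\Phi$ is the squared modulus of the complex one, and so equals
\[
|\det S|^{2-2m}\,m^{3-m}\prod_{i\ne j}|\lambda_i-\lambda_j|^2 .
\]
This is $\gtrsim1$ whenever $|\det S|\le(3/2)^m$.

\emph{Step 4: few pairs admit a good scaling.} For $a,b>0$, let $\Sigma(a,b)$ consist of those
$\sigma\in\Sigma$ for which some $S_0$ satisfies $\|S_0\Lambda S_0^{-1}\|_p\le a$ and
$\|S_0GS_0^{-1}\|_p\le b$. This set is a countable union of compact sets, hence measurable.
Put
\[
\Omega=3a\mathcal B\times3b\mathcal B\times\{z:|z|\le(3/2)^m\}.
\]
By Step 3 and the change of variables formula,
\[
\vol\Phi^{-1}(\Omega)\lesssim m\vol\Omega\lesssim(ab)^{2m^2}\beta^2 .
\]
Now let $\sigma\in\Sigma(a,b)$, and normalize its matrix $S_0$ so that $\det S_0=1$.
If $\|W-I\|_p\le1/2$, then $\|W\|_p\|W^{-1}\|_p\le3$ and $|\det W|\le(3/2)^m$, so that
$\Phi(WS_0,\sigma)\in\Omega$. These matrices $WS_0$ fill a set of volume $2^{-2m^2}\beta$.
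By Fubini's theorem,
\[
\beta\vol\Sigma(a,b)\lesssim\vol\Phi^{-1}(\Omega).
\]
Combining the last two displays with (\ref{beta}) and (\ref{sigma}), we find an absolute
constant $K_*\ge1$ such that
\begin{equation}\label{few}
\vol\Sigma(a,b)\le(K_*\,ab\,m^{-\alpha})^{2m^2}\vol\Sigma .
\end{equation}

\emph{Step 5: choice of the pair.} Let $\tau=m^\alpha/(4K_*)$. Call $\sigma\in\Sigma$ bad if
some $S$ makes the product of $s_1=\|S\Lambda S^{-1}\|_p$ and $s_2=\|SGS^{-1}\|_p$ at most
$\tau$. The spectral radii of $\Lambda$ and $G$ show that $s_1\ge1/2$ and $s_2\ge1$, so that
$s_1\le\tau\le\sqrt m$. A bad pair therefore lies in $\Sigma(2^i,2^{1-i}\tau)$ for an integer
$i$ with $1\le2^i\le2\sqrt m$, and there are at most $m$ such integers.

By (\ref{few}), the bad pairs occupy a fraction of $\Sigma$ that is at most
$m\,4^{-m^2}<1/2$. The same holds for the conjugate exponent, so some pair is bad for neither.
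Dividing its matrix $\Lambda$ by $3/2$ and its matrix $G$ by $7$ proves the lemma with
$\eta=1/(42K_*)$. \qed

\begin{theorem}\label{pnorm}
{\bf (Loss with scaled $p$-norms.)}
Let $m\ge2$ and $1\le p\le\infty$, put $\kappa=\eta\,m^{|1/p-1/2|}$, and let $\Lambda$ and $G$
be as in Lemma~\ref{volume}.

{\rm(a)} The Cauchy radius of $Iz^2+\Lambda z+G$ is less than $2$ in the spectral norm, and at
least $\kappa^{1/3}$ in every scaled $p$-norm.

{\rm(b)} Suppose that $\kappa>1$. For $\Lambda z^2+2\sqrt\kappa\,Iz+G$ and $k=1$, the spectral
norm certifies every $x\in(\kappa^{-1/2},\kappa^{1/2})$, while no scaled $p$-norm certifies
any $x>0$.
\end{theorem}
\prf
Let $s_1$ and $s_2$ be the norms of $\Lambda$ and $G$ in a scaled $p$-norm, so that
$s_1s_2\ge\kappa$.

(a) In the spectral norm, $f(2)\le3/4$. In the scaled $p$-norm, the Cauchy radius $R$
satisfies $s_1/R+s_2/R^2=1$, and hence $R^3\ge s_1s_2\ge\kappa$.

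(b) In the spectral norm, $f(x)\le(x+1/x)/(2\sqrt\kappa)$, which is less than $1$ on the given
interval. In the scaled $p$-norm,
\[
f(x)=\frac{s_1x+s_2/x}{2\sqrt\kappa}\ge\sqrt{\frac{s_1s_2}{\kappa}}\ge1 .
\]
This completes the proof. \qed

\rmks
{\bf (1)} For $p=1$ and $p=\infty$ we have $\kappa=\eta\sqrt m$, and the same polynomials
serve for both norms. Theorems~\ref{cauchy}, \ref{pellet}, and \ref{pnorm} together show that
$p=2$ is the only exponent for which scaling brings the Cauchy radius within a
size-independent factor of the best possible, and the only one with a size-independent
threshold for detecting gaps.

\noindent{\bf (2)} Because $\|T\|_p\le m^\alpha\|T\|_2$, Theorem~\ref{cauchy} shows that the
best scaled $p$-norm never loses more than a factor $\sqrt2\,m^\alpha$ in the Cauchy radius.
The worst-case exponent thus lies between $\alpha/3$ and $\alpha$, and we have not determined
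it. The proof of Lemma~\ref{volume} is not constructive, and Theorem~\ref{pnorm} is
informative only for large $m$.

\end{document}
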